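\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\sharpP}{\#\mathsf{P}}
\newcommand{\CH}{\mathsf{CH}}

\title{Privacy Amplification by Subsampling:\\ Tight Analyses Are PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balle, Barthe and Gaboardi gave a general method for analyzing privacy amplification by subsampling and showed that it is tight for the standard sampling schemes. We ask whether an efficient method can be tight for every scheme. For a loop-free, data-independent sampler with nearly equal inclusion probabilities, we prove that it is $\PSPACE$-hard to distinguish optimal amplification from essentially none. The exact problem is $\PSPACE$-complete. Approximating the amplification parameter within a factor $n^{1-c}$ on datasets of size $n$ is $\PSPACE$-hard for every $c>0$, while a factor $n$ is trivial. We also show where this obstruction ends. If a slack $\kappa$ is allowed in $\delta$, a nearly tight bound for any sampler with computable probabilities can be found in time $\exp(\mathrm{polylog}(n/\kappa))$. For inverse-polynomial $\kappa$, quasi-polynomial time is necessary under the randomized exponential time hypothesis.
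\end{abstract}

\section{Introduction}

Running a differentially private mechanism on a secret random sample improves its privacy guarantee. This fact is used throughout private learning \citep{klnrs,abadi}, and its quantitative form for the standard sampling schemes is well understood. For example, if an $(\eps,\delta)$-DP mechanism receives a uniformly chosen fraction $\gamma$ of the records, the result is $(\log(1+\gamma(e^\eps-1)),\gamma\delta)$-DP. \citet{bbg} derived this bound and several others from a single argument based on couplings and divergences. They matched these bounds with a single mechanism, which applies randomized response to the presence of one record.

Outside the standard schemes the picture is less clear. Inclusion probabilities do not determine the amplification, and common survey designs can provide almost none \citep{bdgms}. The coupling method has been extended to several distributions at once by \citet{schuchardt}, who note that their framework relies on a choice of conditioning events which it would be desirable to automate. One may therefore hope for a procedure that takes a sampler and returns its best amplification bound. Failing that, one may hope that the best bound always has a short proof and a simple matching mechanism. In this paper we show that all three hopes fail under standard complexity assumptions, even if only a very coarse approximation is wanted. We then give a general procedure for the case where a small additive loss in $\delta$ is acceptable.

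One motivation for this question is the comparison with composition. Computing the optimal composition of private mechanisms is $\sharpP$-complete, but the answer can be approximated to any accuracy in polynomial time \citep{mv}. Our results show that subsampling behaves very differently. A second motivation comes from program verification. Deciding whether a given loop-free program is $\eps$-DP is $\mathsf{coNP}^{\sharpP}$-complete \citep{gnp}, and the problem becomes $\PSPACE$-complete when unbounded loops are allowed \citep{bgg}. We find that the best rule for a loop-free sampler is already as hard to determine as the privacy of a program with loops. The difficulty comes from the requirement that the rule hold for every base mechanism. To our knowledge, the complexity of this problem has not been studied before.

\section{Problem Statement and Methodology Overview}

A \emph{design} is a probability distribution $\omega$ on the $m$-element subsets of $[n]$, where $1\le m<n$. We write $\gamma(\omega)=\max_i\Pr_{S\sim\omega}[i\in S]$ for its largest inclusion probability. A dataset is a tuple $x\in\cU^n$ over a universe $\cU$, and $x_S$ denotes the multiset $\{x_j:j\in S\}$. A base mechanism $\cM$ takes multisets of size $m$, and the subsampled mechanism is $\cM^\omega(x)=\cM(x_S)$ with $S\sim\omega$. Both mechanisms are analyzed under the substitute-one relation $\simeq$. The induced distance on multisets of size $m$ is $d(y,y')=m-|y\cap y'|$. In particular $d(x_S,x_T)\le d(S,T)=|S\setminus T|$.

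Following \citet{bbg}, the \emph{privacy profile} of a mechanism is
\[
\delta_{\cM}(\eps)=\sup_{y\simeq y'}\ \sup_E\ \bigl(\Pr[\cM(y)\in E]-e^\eps\,\Pr[\cM(y')\in E]\bigr).
\]
The mechanism is $(\eps,\delta)$-DP if $\delta_\cM(\eps)\le\delta$, and $\eps$-DP if $\delta_\cM(\eps)=0$. Throughout the paper $\eps>0$ is an arbitrary fixed constant such that $\alpha=e^\eps$ is rational. Implicit constants may depend on it.

\paragraph{Problem Statement}
For $\eta\in[0,1]$ let $\eps_\eta=\log(1+\eta(e^\eps-1))$. We define the \emph{residual} and the \emph{optimal amplification parameter} of a design by
\[
\tau_\omega(\eta)=\sup_{\cM\text{ is }\eps\text{-DP}}\delta_{\cM^\omega}(\eps_\eta),
\qquad
\eta^*(\omega)=\min\{\eta\in[0,1]:\tau_\omega(\eta)=0\},
\]
where the supremum also ranges over universes. The function $\tau_\omega$ is non-increasing and $\tau_\omega(1)=0$. The randomized membership mechanism of \citet{bbg} gives
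\[
\gamma(\omega)\le\eta^*(\omega)\le1 .
\]
The left end is optimal amplification, attained by sampling without replacement. The right end is no amplification. Our problem is to locate $\eta^*(\omega)$ in this interval.

A design is specified by an integer $B$ in binary and a Boolean circuit that maps a uniform element of $[B]$ to the $n$-bit indicator of a sample from $\omega$. We call it \emph{explicit} if it also comes with a circuit that computes the rational number $\omega(S)$ from $S$. All our lower bounds hold for explicit designs with descriptions of size $\mathrm{poly}(n)$, so they do not come from the cost of computing probabilities. Data-independent designs of fixed size are a special case of the samplers considered by \citet{bbg}, and so the lower bounds apply to their general problem as well.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llc}
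\toprule
Task & Complexity & Result\\
\midrule
Decide whether $\eta^*\le\eta$ & $\PSPACE$-complete & \ref{thm:pspace}, \ref{thm:hard}\\
Distinguish $\eta^*=\gamma$ from $\tau(1-n^{-1/2})\ge2^{-n^c}$ & $\PSPACE$-hard & \ref{thm:hard}\\
Approximate $\eta^*$ within a factor $n^{1-c}$ & $\PSPACE$-hard & \ref{cor:approx}\\
Bound $\tau$ nearly tightly, with additive error $n^{-c}$ & time $\exp(O(\log^5n))$ & \ref{thm:alg}\\
Distinguish $\eta^*=\gamma$ from $\tau(0.99)\ge n^{-c}$ & not in time $\exp(o(\log^2n))$ & \ref{thm:eth}\\
\bottomrule
\end{tabular}
\caption{Complexity of amplification for explicit designs. Here $c>0$ is any constant, and in the distinguishing tasks $\gamma=1/q$ for any fixed integer $q\ge2$. The last row assumes the randomized exponential time hypothesis.}
\label{tab:results}
\end{table}

\paragraph{Our Contribution}
Our main result is that telling the two ends of the interval apart is $\PSPACE$-hard (Section~\ref{sec:lb}). We complement it with two methods that apply to arbitrary designs (Section~\ref{sec:bounds}). Table~\ref{tab:results} lists the results, and all proofs are in the appendix. The lower bound has two ingredients.

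The first is a description of amplification as a covering problem. A sample that contains record $i$ must be hidden among samples that do not. Hiding one unit of probability at distance $d$ uses $\alpha^{d-1}$ units of cover, and different samples compete for the same cover. We show that a stratified design with a slightly random allocation can realize a wide class of such problems on binary strings.

The second is the sum-check protocol for quantified Boolean formulas. In our design, samples that encode accepting transcripts always contain a special record, and samples that encode partial transcripts supply the cover. If the formula is false, every accepting transcript has a last dishonest message, followed by a lucky challenge. We hide the transcript behind the prefix that ends with this message. Lucky challenges are rare, so no prefix is overloaded. If the formula is true, the honest transcripts together have too little cover nearby, and a Laplace mechanism that measures the distance to them exposes the special record.

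\section{Tools: Residuals, Test Functions and Random Allocations}\label{sec:tools}

We use three tools. The first two adapt known ideas to arbitrary designs, and the third underlies both of our reductions.

\paragraph{Residuals}
Although $\tau_\omega$ is defined through pure DP mechanisms, it also controls approximate DP.

\begin{lemma}\label{lem:transfer}
If $\cM$ is $(\eps,\delta)$-DP, then for every $\eta\in[0,1]$ we have
\[
\delta_{\cM^\omega}(\eps_\eta)\le\eta\delta+\Bigl(1+\frac{2\delta}{\alpha-1}\Bigr)\tau_\omega(\eta).
\]
\end{lemma}

Thus $\eta^*(\omega)$ is the least $\eta$ for which the familiar rule $(\eps,\delta)\mapsto(\eps_\eta,\eta\delta)$ is valid for all $\delta$. The proof shifts probabilities by $\delta/(\alpha-1)$, which is the calculation behind the usual group-privacy bound \citep{vadhan}.

\paragraph{Test Functions}
Fix $i\in[n]$. Given a non-negative function $f$ on the $m$-sets containing $i$, define
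\[
\hat f(T)=\max_{S\ni i}f(S)\,\alpha^{1-d(S,T)}\qquad\text{for $m$-sets }T\not\ni i .
\]
For $\theta>0$ let
\begin{equation}\label{eqn:U}
U_i(\theta)=\max_{0\le f\le1}\Bigl(\sum_{S\ni i}\omega(S)f(S)-\theta\sum_{T\not\ni i}\omega(T)\hat f(T)\Bigr).
\end{equation}
This quantity is non-negative and non-increasing in $\theta$. It measures the shortfall in the covering problem when each $T$ supplies $\theta\,\omega(T)$ units of cover.

\begin{theorem}\label{thm:var}
Let $\eta\in(0,1)$, $\theta=\eta/(1-\eta)$ and $C_\eta=(1-\eta)(1-1/\alpha)$. Then
\[
\tfrac12\,C_\eta\max_iU_i(\theta)\ \le\ \tau_\omega(\eta)\ \le\ C_\eta\max_iU_i(\theta).
\]
The lower bound is witnessed by adding Laplace noise of scale $1/\eps$ to a statistic of sensitivity one.
\end{theorem}

The upper bound uses the same rearrangement as the advanced joint convexity of \citet[Theorem 2]{bbg}. Optimizing over functions with Lipschitz logarithm is the idea behind the multiplicative Kantorovich distance of \citet{cgpx}.

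\paragraph{Random Allocations}
Fix integers $L,r\ge1$ and $q,Q\ge2$, and let $K=2rQ$ and $\lambda=\alpha^r$. Partition $n=(3L+2)qK$ indices into strata of size $qK$. There are three strata $(\ell,\bot),(\ell,0),(\ell,1)$ for each $\ell\in[L]$, a \emph{reference} stratum, and a \emph{special} stratum containing a distinguished index $\star$. Let $\cA\subseteq\{0,1\}^L$ be a set of \emph{marked} strings.

Each binary string $u$ of length at most $L$ defines a design $\nu_u$ as follows.
\begin{enumerate}
\item Allocate $K$ draws to the reference stratum and $K-r$ draws to every other stratum.
\item For each $\ell\le|u|$, move $r$ draws from $(\ell,\bot)$ to $(\ell,u_\ell)$.
\item Order every stratum uniformly and independently. If $u\in\cA$, move $\star$ to the front of its stratum.
\item Take the allocated number of indices from the front of each stratum.
\end{enumerate}
The sample size does not depend on $u$. Given weights $W(u)\ge0$ with total $Z>0$, we consider the mixture $\omega=Z^{-1}\sum_uW(u)\nu_u$. For $z\in\{0,1\}^L$, let $h(z,u)$ be the number of positions $\ell\in[L]$ such that $\ell>|u|$ or $u_\ell\ne z_\ell$.

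\begin{theorem}\label{thm:enc}
Suppose $W(\cA)\le Z/(2qQ)$. Then $\gamma(\omega)=1/q$ and every inclusion probability is at least $(1-1/Q)/q$. Moreover:
\begin{enumerate}
\item[(a)] If there is a map $\sigma$ from marked to unmarked strings such that
\[
\sum_{z:\,\sigma(z)=u}W(z)\,\lambda^{h(z,u)}\le\frac{W(u)}{2\alpha qQ}\qquad\text{for every }u\notin\cA,
\]
then $\eta^*(\omega)=1/q$.
\item[(b)] For every non-empty $H\subseteq\cA$,
\[
\tau_\omega(1-1/Q)\ge\frac{1-1/\alpha}{2QZ}\Bigl(W(H)-Q\sum_{u\notin\cA}W(u)\max_{z\in H}\lambda^{-h(z,u)}\Bigr).
\]
\end{enumerate}
\end{theorem}

\section{Privacy Amplification Bounds for Arbitrary Designs}\label{sec:bounds}

In this section we give two methods that need no structural assumption on the design.

\paragraph{Exact Bounds}
Whether $U_i(\theta)$ vanishes can be expressed as Hall's condition in a bipartite graph of exponential size. A space-efficient matching algorithm then gives the following.

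\begin{theorem}\label{thm:pspace}
Given a design $\omega$ and a rational $\eta\in[0,1]$, one can decide in polynomial space whether $\eta^*(\omega)\le\eta$.
\end{theorem}

The closest structural result we know is due to \citet{dongge}. They show that a stochastic covering property of the sampler is necessary and sufficient for each record to be amplified at its own inclusion probability. Theorem~\ref{thm:pspace} concerns an arbitrary target $\eta$, for which samples at all distances can contribute.

\paragraph{Bounds with Additive Slack}
If an additive error $\kappa$ is tolerated, cover at distance much larger than $\log(1/\kappa)$ can be ignored. The remaining problem can be solved locally around a few random samples.

\begin{theorem}\label{thm:alg}
There is a randomized algorithm that takes an explicit design $\omega$ and rationals $\eta,\xi\in(0,1)$ and $\kappa\in(0,1/2]$ with $(1+\xi)\eta<1$, and with probability at least $2/3$ returns a number $\tilde\tau$ such that
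\[
\tau_\omega\bigl((1+\xi)\eta\bigr)\ \le\ \tilde\tau\ \le\ 2\tau_\omega(\eta)+\kappa .
\]
Its running time is $\exp\bigl(O(\xi^{-2}\log^2n\,\log^3(1/\kappa))\bigr)$ times a polynomial in the input length.
\end{theorem}

By Lemma~\ref{lem:transfer}, the output yields an amplification bound for every $(\eps,\delta)$-DP mechanism. No couplings or conditioning events have to be supplied. The algorithm adapts the proportional allocation rule of \citet{azm} to our covering problem and simulates it locally in the manner of \citet{parnasron}. Local algorithms for general packing and covering programs were given by \citet{kmw}.

\section{Lower Bounds}\label{sec:lb}

We now show that neither method can be made efficient.

\paragraph{Optimal Amplification Versus None}
The following theorem is our main result.

\begin{theorem}\label{thm:hard}
Fix an integer $q\ge2$ and a constant $c>0$. A quantified Boolean formula $\varphi$ can be mapped in polynomial time to an explicit design $\omega$ with $\gamma(\omega)=1/q$ and all inclusion probabilities at least $(1-n^{-1/2})/q$, such that:
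\begin{enumerate}
\item[(a)] If $\varphi$ is false, then $\eta^*(\omega)=1/q$. Hence $\cM^\omega$ is $(\eps_{1/q},\delta/q)$-DP for every $(\eps,\delta)$-DP mechanism $\cM$.
\item[(b)] If $\varphi$ is true, then $\tau_\omega(1-n^{-1/2})\ge2^{-n^c}$, as witnessed by a Laplace mechanism. Hence $\eta^*(\omega)>1-n^{-1/2}$.
\end{enumerate}
\end{theorem}

In case (a) the design has exactly the guarantee of sampling without replacement at rate $1/q$. In case (b) the privacy parameter remains $\eps-o(1)$. The event that shows this has small probability, and this is unavoidable. By Theorem~\ref{thm:alg}, replacing $2^{-n^c}$ with $2^{-\mathrm{polylog}(n)}$ would put $\PSPACE$ in randomized quasi-polynomial time.

The proof uses the protocol of \citet{lfkn} and \citet{shamir} in the form given by \citet{shen}. The property we exploit, that any departure from the honest strategy needs a lucky challenge, was isolated as \emph{unambiguity} by \citet{rrr}. Hardness is also known for other coupling problems. The $\infty$-Wasserstein distance between probabilistic circuits is $\mathsf{coNP}$-hard \citep{ciotinga}, and optimizing over couplings that must respect the order of time is $\PSPACE$-complete \citep{causal}. Our problem has no order of time, and the alternation of quantifiers arises only from competition for cover.

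Since $\eta^*\ge1/n$, the answer $1$ is always valid and within a factor $n$ of the truth. Letting $q$ grow shows that this can hardly be improved.

\begin{corollary}\label{cor:approx}
For every $c\in(0,1)$ it is $\PSPACE$-hard to compute, from an explicit design $\omega$, a number $\tilde\eta$ with $\eta^*(\omega)\le\tilde\eta\le n^{1-c}\,\eta^*(\omega)$.
\end{corollary}

\paragraph{Short Proofs and Simple Mechanisms}
The tight analyses of \citet{bbg} consist of a concisely described coupling and a concisely described mechanism. In general neither half can be concise. Recall that the counting hierarchy $\CH=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$ is contained in $\PSPACE$.

\begin{corollary}\label{cor:cert}
Suppose $\CH\ne\PSPACE$, and consider the designs of Theorem~\ref{thm:hard}.
\begin{enumerate}
\item[(a)] No sound proof system with proofs of polynomial length, checkable in polynomial time with a $\sharpP$ oracle, proves $\eta^*\le1-n^{-1/2}$ for all those designs that have $\eta^*=1/q$.
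\item[(b)] For every polynomial $s$, infinitely many of the designs have $\eta^*>1-n^{-1/2}$, although $\cM^\omega$ is $\eps_{1/q}$-DP for every $\eps$-DP mechanism $\cM$ computed by a randomized circuit of size $s(n)$.
\end{enumerate}
\end{corollary}

\paragraph{Inverse-Polynomial Slack}
Finally, the quasi-polynomial running time of Theorem~\ref{thm:alg} is necessary. We use the randomized exponential time hypothesis (ETH). By the sparsification lemma \citep{ipz}, it implies that no randomized algorithm decides the satisfiability of 3-CNF formulas with $v$ clauses in time $2^{o(v)}$.

\begin{theorem}\label{thm:eth}
Fix integers $q\ge2$ and $Q\ge3$ and a constant $c>0$. Under the randomized ETH, no randomized algorithm running in time $n^{o(\log n)}$ distinguishes $\eta^*(\omega)=1/q$ from $\tau_\omega(1-1/Q)\ge n^{-c}$, for explicit designs of description size $\mathrm{poly}(n)$ with $\gamma(\omega)=1/q$.
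\end{theorem}

The proof combines Theorem~\ref{thm:enc} with a standard grouping reduction, of the kind used for $k$-SUM by \citet{pw}.

\section{Conclusions}

Tight amplification analyses cannot be extended efficiently to all samplers unless $\mathsf{P}=\PSPACE$. This remains true if one only asks whether a sampler amplifies optimally or essentially not at all. A non-negligible slack in $\delta$ lowers the complexity to quasi-polynomial time, and under the randomized ETH no further. Our hard designs are built for the purpose and depend on $\eps$, so they limit general methods and do not rule out the analysis of any particular scheme used in practice. It remains open to close the gap between the exponents $\log^2n$ and $\log^5n$, and to determine the complexity when a whole privacy profile of the base mechanism is prescribed.

\appendix

\section{Proofs from Section~\ref{sec:tools}}

Given a mechanism $\cM$, an event $E$, and datasets $x\simeq x'$ that differ at index $i$, we write
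\[
p(y)=\Pr[\cM(y)\in E],\qquad F=\E_{S\sim\omega}[p(x_S)],\qquad F'=\E_{S\sim\omega}[p(x'_S)].
\]
We also write $\alpha_\eta=e^{\eps_\eta}=1+\eta(\alpha-1)$. If $\cM$ is $\eps$-DP, then $p(y)\le\alpha^{d(y,y')}p(y')$ for all $y,y'$.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $a=\delta/(\alpha-1)$. For $y\simeq y'$ we have $p(y)+a\le\alpha(p(y')+a)$, and the same holds with $1-p$ in place of $p$. Hence the binary mechanism that outputs $1$ with probability $(p(y)+a)/(1+2a)$ is $\eps$-DP. It follows that
\[
F+a-\alpha_\eta(F'+a)\le(1+2a)\,\tau_\omega(\eta).
\]
Since $(\alpha_\eta-1)a=\eta\delta$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $\cM$ be $\eps$-DP and put $f(S)=p(x_S)$ for $S\ni i$. Then $p(x'_S)\ge f(S)/\alpha$ for $S\ni i$, and $p(x_T)=p(x'_T)\ge\hat f(T)/\alpha$ for $T\not\ni i$. Therefore
\begin{align}
F-\alpha_\eta F'
&\le\Bigl(1-\frac{\alpha_\eta}{\alpha}\Bigr)\sum_{S\ni i}\omega(S)f(S)-\frac{\alpha_\eta-1}{\alpha}\sum_{T\not\ni i}\omega(T)\hat f(T)\notag\\
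&=C_\eta\Bigl(\sum_{S\ni i}\omega(S)f(S)-\theta\sum_{T\not\ni i}\omega(T)\hat f(T)\Bigr).\label{eqn:rearr}
\end{align}
This proves the upper bound.

For the lower bound, fix $i$ and a function $0\le f\le1$ that is not identically zero. Take $\cU=\{0,1,\dots,n\}$ and $x=(1,\dots,n)$, and obtain $x'$ by replacing the $i$th record with $0$. On multisets of size $m$ define
\[
g(y)=\max_{S\ni i}f(S)\,\alpha^{-d(y,S)}\in(0,1].
\]
The statistic $-\log_\alpha g$ is non-negative and has sensitivity at most one. Thus $\cM(y)=-\log_\alpha g(y)+\mathsf{Lap}(1/\eps)$ is $\eps$-DP, and the event $E=(-\infty,0]$ has $p(y)=g(y)/2$.

For $S\ni i$ we have $g(x_S)\ge f(S)$. We also have $g(x'_S)=g(x_S)/\alpha$, because replacing $i$ with $0$ increases by one the distance to every subset of $[n]$ that contains $i$. For $T\not\ni i$ we have $g(x_T)=g(x'_T)=\hat f(T)/\alpha$. Since $\alpha_\eta\le\alpha$, the quantity $F-\alpha_\eta F'$ is at least half of \eqref{eqn:rearr}.
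\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enc}]
Under $\nu_u$, every index $i\ne\star$ lies in a block from which a uniform subset of fixed size is drawn, independently of the rest of the sample. The block is the stratum of $i$, with $\star$ removed if $u$ is marked. Its sampling fraction is one of
\[
\frac{K-2r}{qK},\qquad\frac{K-r-1}{qK-1},\qquad\frac{K-r}{qK},\qquad\frac{K}{qK},
\]
all of which lie in $[(1-1/Q)/q,\,1/q]$. If $u$ is unmarked, the same description applies to $\star$, with fraction $\gamma_0=1/q-1/(2qQ)$. Under $\omega$ the inclusion probability of $\star$ is therefore between $\gamma_0$ and $\gamma_0+W(\cA)/Z\le1/q$. The reference stratum has inclusion probability exactly $1/q$. This proves the first assertion.

\emph{Part (a).} Let $\cM$ be $\eps$-DP, and let $F_u,F'_u$ be the analogues of $F,F'$ under $\nu_u$. If the differing index $i$ lies in a block with sampling fraction $\phi\in(0,1)$, then
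\begin{equation}\label{eqn:wor}
F_u-F'_u\le\phi(\alpha-1)F'_u .
\end{equation}
This is the bound for sampling without replacement \citep[Theorem 9]{bbg}, and we recall the argument. Draw $S_1$ from $\nu_u$ conditioned on $i\in S_1$. Obtain $S_0$ by replacing $i$ with a uniform unsampled index of its block. Then $S_0$ has the law of $\nu_u$ conditioned on omitting $i$. The number $a=\min\{p(x'_{S_1}),p(x'_{S_0})\}$ satisfies $p(x_{S_1})\le\alpha a$, so
\[
p(x_{S_1})-p(x'_{S_1})\le(\alpha-1)a\le(\alpha-1)\bigl(\phi\,p(x'_{S_1})+(1-\phi)\,p(x'_{S_0})\bigr).
\]
Taking expectations and multiplying by $\phi$ gives \eqref{eqn:wor}.

For $i\ne\star$, averaging \eqref{eqn:wor} over $u$ gives $F-F'\le(\alpha-1)F'/q$. Now let $i=\star$. For marked $z$ and unmarked $u$, couple $S\sim\nu_z$ and $T\sim\nu_u$ by using the same orderings. Each position $\ell$ counted by $h(z,u)$ contributes $r$ indices to $S\setminus T$, all from the stratum $(\ell,z_\ell)$. The special stratum contributes at most one index, and there are no other contributions. Hence $F'_z\le\alpha\lambda^{h(z,u)}F'_u$, and the hypothesis on $\sigma$ gives
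\[
\sum_{z\in\cA}W(z)F'_z\le\frac1{2qQ}\sum_{u\notin\cA}W(u)F'_u .
\]
We apply \eqref{eqn:wor} to unmarked strings and the bound $F_z\le\alpha F'_z$ to marked ones, and obtain
\[
Z(F-F')\le(\alpha-1)\Bigl(\gamma_0\sum_{u\notin\cA}W(u)F'_u+\sum_{z\in\cA}W(z)F'_z\Bigr)\le\frac{\alpha-1}{q}\,ZF' .
\]
Thus $\eta^*(\omega)\le1/q=\gamma(\omega)$, and equality follows.

\emph{Part (b).} Take $i=\star$ and let $f$ be the indicator of the union of the supports of $\nu_z$ for $z\in H$. Then $\sum_S\omega(S)f(S)\ge W(H)/Z$. A sample $T\not\ni\star$ can only come from $\nu_u$ with $u$ unmarked. If $S$ is in the support of $\nu_z$, then $S\setminus T$ contains $\star$ and at least $r$ indices of $(\ell,z_\ell)$ for each position $\ell$ counted by $h(z,u)$. So $d(S,T)\ge1+r\,h(z,u)$, and $\hat f(T)\le\max_{z\in H}\lambda^{-h(z,u)}$. The claim follows from Theorem~\ref{thm:var} with $\eta=1-1/Q$, for which $\theta=Q-1$.
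\end{proof}

\section{Proofs from Section~\ref{sec:bounds}}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
The cases $\eta\in\{0,1\}$ are trivial. Otherwise, by Theorem~\ref{thm:var}, it suffices to decide for each $i$ whether $U_i(\theta)>0$. Let $\Phi(f)$ be the objective in \eqref{eqn:U}. It is positively homogeneous, so the question is whether $\Phi(f)>0$ for some $f\ge0$.

We first discretize $f$. For $s\in[0,1)$ let $\rho_s(a)=\alpha^{\lfloor\log_\alpha a+s\rfloor}$ for $a>0$, and $\rho_s(0)=0$. This map is monotone and commutes with multiplication by integer powers of $\alpha$, so $\widehat{\rho_s\circ f}=\rho_s\circ\hat f$. Moreover $\int_0^1\rho_s(a)\,ds=a\int_0^1\alpha^{-s}ds$. Hence $\Phi(f)>0$ implies $\Phi(\rho_s\circ f)>0$ for some $s$. Rescale this function so that its maximum is $\alpha^m$, and call it $f$ again. Since $1\le d(S,T)\le m$, we have $\hat f\ge\alpha$, and raising all values of $f$ below $1$ to $1$ leaves $\hat f$ unchanged. We may thus assume that $f$ and $\hat f$ take values in $\{1,\alpha,\dots,\alpha^m\}$.

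Let $w_0=1$ and $w_j=\alpha^j-\alpha^{j-1}$ for $j\ge1$, so that $w_0+\dots+w_j=\alpha^j$. Form a weighted bipartite graph as follows.
\begin{itemize}
\item The left vertices are the pairs $(S,j)$ with $S\ni i$ and $0\le j\le m$, of weight $\omega(S)w_j$.
\item The right vertices are the pairs $(T,k)$ with $T\not\ni i$ and $0\le k\le m$, of weight $\theta\,\omega(T)w_k$.
\item The two vertices are adjacent if $k=0$ or $k\le j+1-d(S,T)$.
\end{itemize}
For a discretized $f$, the set $X=\{(S,j):\alpha^j\le f(S)\}$ has weight $\sum_S\omega(S)f(S)$, and its neighbourhood has weight $\theta\sum_T\omega(T)\hat f(T)$. Conversely, given a non-empty set $X$ of left vertices, let $f(S)=\max(\{1\}\cup\{\alpha^j:(S,j)\in X\})$. Then $X$ has weight at most $\sum_S\omega(S)f(S)$, and its neighbourhood has weight $\theta\sum_T\omega(T)\max\{1,\hat f(T)\}$. Therefore $U_i(\theta)>0$ if and only if some set of left vertices is heavier than its neighbourhood.

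The weights have a common denominator of polynomial bit length, and each is computable in polynomial space by enumerating $[B]$. Clear denominators and replace each vertex by as many copies as its weight. By Hall's theorem, $U_i(\theta)=0$ if and only if the resulting graph has a matching that covers the left side. This fails if the left side is larger. Otherwise we add left vertices adjacent to all right vertices until the sides are equal, and ask for a perfect matching.

The graph has exponentially many vertices, and its adjacency matrix is computable entry by entry in polynomial space. \citet{fgt} show that bipartite perfect matching on $V$ vertices is decided by uniform circuits of size $V^{O(\log V)}$ and depth $O(\log^2V)$, and hence in space $\mathrm{polylog}(V)$. We run this algorithm and recompute its input bits when they are needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
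Let $\theta=\eta/(1-\eta)$, $\zeta=\xi/7$ and $\theta_1=(1+\zeta)^2\theta$. Set
\[
R=\Bigl\lceil\frac{\log(8/\kappa)}{\eps}\Bigr\rceil,\quad
\Delta=n^{2R},\quad
a=\Bigl\lceil\frac{2\log\Delta}{\zeta}\Bigr\rceil,\quad
\beta=1+\frac{\zeta}{2a},\quad
k=\Bigl\lceil\frac{4a}{\zeta}\log\frac8\kappa\Bigr\rceil,
\]
and $\Lambda=\beta^a$. Then $\Delta^{1/a}$ and $\Lambda$ are at most $1+\zeta$, while $\alpha^{-R}$ and $\beta^{-k}$ are at most $\kappa/8$. At most $\Delta$ sets lie within distance $R$ of any given set.

\emph{The iteration.} Fix $i$. In this proof $S$ ranges over sets with $i\in S$ and $\omega(S)>0$, and functions of $S$ are extended by zero to the other sets containing $i$. The letter $T$ ranges over sets omitting $i$. Write $S\sim T$ if $d(S,T)\le R$, and let $w(S,T)=\alpha^{1-d(S,T)}\le1$. Starting from $f_0\equiv1$, define shares (for $S\sim T$) and coverages by
\[
s_j(S,T)=\frac{(f_j(S)w(S,T))^a}{\sum_{S'\sim T}(f_j(S')w(S',T))^a},
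\qquad
c_j(S)=\frac{\theta_1}{\omega(S)}\sum_{T\sim S}\omega(T)\,w(S,T)\,s_j(S,T).
\]
Put $f_{j+1}(S)=f_j(S)/\beta$ if $c_j(S)>1$, and $f_{j+1}(S)=f_j(S)$ otherwise.

In one step the denominator of each share is multiplied by a factor in $[1/\Lambda,1]$. Thus $c_j(S)/\Lambda\le c_{j+1}(S)\le c_j(S)$ if the value at $S$ is lowered, and $c_j(S)\le c_{j+1}(S)\le\Lambda c_j(S)$ if it is not. Write $f,s,c$ for $f_k,s_k,c_k$. By considering the last step at which the value at $S$ was lowered, and the last step at which it was not, we get respectively
\begin{equation}\label{eqn:inv}
f(S)<1\ \Longrightarrow\ c(S)\ge1/\Lambda,
\qquad
f(S)>\beta^{-k}\ \Longrightarrow\ c(S)\le\Lambda .
\end{equation}
We claim that $D_i=\sum_S\omega(S)\max\{0,1-\Lambda c(S)\}$ satisfies
\begin{equation}\label{eqn:sandwich}
U_i\bigl((1+\xi)\theta\bigr)\le D_i\le U_i(\theta)+3\theta\kappa/8 .
\end{equation}

\emph{The first inequality.} For every test function $0\le g\le1$ we have
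\[
\sum_S\omega(S)g(S)\le D_i+\Lambda\sum_S\omega(S)g(S)c(S)\le D_i+\Lambda\theta_1\sum_T\omega(T)\hat g(T),
\]
because the shares of each $T$ sum to at most one. Finally $\Lambda\theta_1\le(1+\zeta)^3\theta\le(1+\xi)\theta$.

\emph{The second inequality.} For a list of at most $\Delta$ positive numbers $v_1,v_2,\dots$, the power mean inequality gives
\[
\frac{\sum_jv_j^{a+1}}{\sum_jv_j^a}\ge\Bigl(\frac1\Delta\sum_jv_j^a\Bigr)^{1/a}\ge\Delta^{-1/a}\max_jv_j .
\]
Sets at distance more than $R$ from $T$ have $w(S,T)\le\alpha^{-R}$. Hence
\[
\hat f(T)\le(1+\zeta)\sum_{S\sim T}s(S,T)f(S)w(S,T)+\alpha^{-R}.
\]
Using $f$ as a test function in \eqref{eqn:U}, we obtain
\[
U_i(\theta)\ge\sum_S\omega(S)f(S)\Bigl(1-\frac{c(S)}{1+\zeta}\Bigr)-\theta\alpha^{-R}.
\]
We compare this sum with $D_i$ using \eqref{eqn:inv}. Only sets with $f(S)=1$ contribute to $D_i$, and their terms here are at least as large. The terms with $\beta^{-k}<f(S)<1$ are non-negative. Since $\sum_S\omega(S)c(S)\le\theta_1$, the terms with $f(S)=\beta^{-k}$ sum to at least $-\beta^{-k}\theta_1/(1+\zeta)\ge-2\theta\beta^{-k}$. This proves \eqref{eqn:sandwich}.

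\emph{Estimation.} The number $D_i$ is the expectation under $\omega$ of a variable with values in $[0,1]$. With $O(\kappa^{-2}\log n)$ samples we obtain, with probability at least $2/3$, estimates satisfying $|\tilde D_i-D_i|\le\kappa/4$ for all $i$. We return $\tilde\tau=C_\eta\max_i\tilde D_i+\kappa/4$. The parameter $\eta'=(1+\xi)\eta$ has $\eta'/(1-\eta')\ge(1+\xi)\theta$ and $C_{\eta'}\le C_\eta$. Also $C_\eta\theta\le1$. Theorem~\ref{thm:var} and \eqref{eqn:sandwich} now give
\[
\tau_\omega(\eta')\le C_\eta\max_iD_i\le\tilde\tau\le2\tau_\omega(\eta)+\frac{3\kappa}8+\frac\kappa2 .
\]

\emph{Running time.} The value $c_j(S)$ depends only on $\omega$ and $f_j$ within distance $2R$ of $S$. By induction, $c_k(S)$ can be computed from the values of $\omega$ within distance $2R(k+1)$ of $S$. There are at most $n^{4R(k+1)}$ such sets, and exact rational arithmetic takes time polynomial in this number and the input length. Since $R=O(\log(1/\kappa))$ and $k=O(\xi^{-2}\log n\log^2(1/\kappa))$, the stated bound follows.
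\end{proof}

\section{Proofs from Section~\ref{sec:lb}}

We first recall the arithmetization of \citet{shen}. Let $\varphi$ be a quantified Boolean formula in prenex form, of length $N\ge2$. In polynomial time one can compute an arithmetic formula $P_t$ in the variables of $\varphi$ and operators $O_1,\dots,O_t$, where $1\le t\le2N^2$. Each operator acts on one variable $X$ and maps a polynomial $P$ to one of
\[
P|_{X=0}\,P|_{X=1},\qquad 1-(1-P|_{X=0})(1-P|_{X=1}),\qquad (1-X)P|_{X=0}+X\,P|_{X=1}.
\]
Define $P_{j-1}=O_jP_j$. Over any field, each $P_j$ has degree at most $N$ in each variable, and $P_0$ is the constant $1$ if $\varphi$ is true and the constant $0$ if it is false.

Let $b$ be the least integer of the form $2\cdot3^s$ with $b\ge N$, so that $b\le3N$. We work in the field $\F$ with $2^b$ elements, represented using the irreducible polynomial $X^b+X^{b/2}+1$ over $\F_2$ \citep{vanlint}.

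A \emph{transcript} is a sequence $z=(g_1,s_1,\dots,g_t,s_t)$, where each message $g_j$ is a univariate polynomial over $\F$ of degree at most $N$ and each challenge $s_j$ is in $\F$. We identify transcripts with binary strings of length $L=t(N+2)b$. The prefix ending with $g_j$ has length $\ell_j=j(N+2)b-b<L$.

A transcript defines points $a_j$ and values $v_j$. We start from $a_0=0$ and $v_0=1$. The point $a_j$ is $a_{j-1}$ with the variable of $O_j$ set to $s_j$, and $v_j=g_j(s_j)$. The transcript is \emph{accepting} if $v_t=P_t(a_t)$ and the following check holds for every $j$: the expression defining $O_j$, evaluated at $a_{j-1}$ with $g_j(0),g_j(1)$ in place of $P|_{X=0},P|_{X=1}$, equals $v_{j-1}$. This can be tested in polynomial time.

The \emph{honest} message $g_j^*$ is obtained from $P_j$ by fixing all variables except that of $O_j$ to their values in $a_{j-1}$. It depends only on $s_1,\dots,s_{j-1}$, and $g_j^*(s_j)=P_j(a_j)$.

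\begin{lemma}\label{lem:sumcheck}
If $\varphi$ is true, there is a set $H$ of $2^{bt}$ accepting transcripts that has exactly $2^{b(j-1)}$ distinct prefixes of length $\ell_j$ for each $j$. If $\varphi$ is false, each accepting transcript $z$ can be assigned a prefix $\sigma(z)$ with length in $\{\ell_1,\dots,\ell_t\}$, so that every string of length $\ell_j$ is assigned to at most $N2^{b(t-j)}$ transcripts.
\end{lemma}

\begin{proof}
When $g_j=g_j^*$, the $j$th check says exactly that $v_{j-1}=P_{j-1}(a_{j-1})$. If $\varphi$ is true, every transcript with only honest messages is therefore accepting. We take $H$ to be the set of these transcripts. Each of them, and each of their prefixes, is determined by its challenges.

Suppose $\varphi$ is false and $z$ is accepting. Then $g_1\ne g_1^*$, because $v_0\ne P_0$. Let $j$ be the last round with $g_j\ne g_j^*$, and let $\sigma(z)$ be the prefix of length $\ell_j$. We have $v_j=P_j(a_j)$, by the final check if $j=t$ and by check $j+1$ otherwise. So $s_j$ is a root of the non-zero polynomial $g_j-g_j^*$, which is determined by $\sigma(z)$. Given $\sigma(z)$, there are thus at most $N$ choices for $s_j$ and $2^{b(t-j)}$ choices for the later challenges. The later messages are honest, and hence determined.
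\end{proof}

The next lemma contains the reduction. We leave $q$ and $Q$ free so that it yields both Theorem~\ref{thm:hard} and Corollary~\ref{cor:approx}.

\begin{lemma}\label{lem:reduction}
Fix $C\ge1$. Given $\varphi$ of sufficiently large length $N$ and integers $2\le q,Q\le N^C$, one can construct in polynomial time an explicit design $\omega$ with $qQ\le n\le N^6qQ$, with $\gamma(\omega)=1/q$, and with all inclusion probabilities at least $(1-1/Q)/q$. If $\varphi$ is false, then $\eta^*(\omega)=1/q$. If $\varphi$ is true, then $\tau_\omega(1-1/Q)\ge2^{-N^6}$.
\end{lemma}

\begin{proof}
Let $r$ be the least integer with $\lambda=\alpha^r\ge2^b$. We use the construction of Theorem~\ref{thm:enc}, with $\cA$ the set of accepting transcripts and
\[
W(u)=
\begin{cases}
2^{-b(j-1)}\,\lambda^{-\ell_j}&\text{if }|u|=\ell_j\text{ for some }j\in[t],\\
2^{b/2}\,2^{-bt}\,\lambda^{-L}&\text{if }|u|=L,\\
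0&\text{otherwise.}
\end{cases}
\]
We have $L=O(N^4)$, $r=O(N)$ and $\lambda\le\alpha2^b$. For large $N$ it follows that $n=2(3L+2)rqQ\le N^6qQ$ and $\lambda^{-L}\ge2^{-N^6}$. Below we repeatedly use that $2^{b/2}$ exceeds any fixed polynomial in $N$ when $N$ is large.

\emph{The design is explicit.} The weight of a string depends only on its length, so $Z$ is a sum of $t+1$ known rationals of polynomial bit length. To sample, we draw a length, a uniform string of that length, and the orderings of the strata. All these choices can be read from one uniform integer of polynomial bit length. To evaluate $\omega(S)$, we count the indices of $S$ in each stratum. The counts match the allocation of at most one string $u$, and $\nu_u(S)$ is either zero or the reciprocal of a product of binomial coefficients.

\emph{Total weights.} Since $W(u)\le\lambda^{-|u|}$, the strings of length $\ell$ have total weight at most $(2/\lambda)^\ell$, with equality for $\ell=\ell_1$. Hence
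\[
Z\le\frac{2(t+1)}{\lambda}\le1,
\qquad
\frac{W(\cA)}{Z}\le\Bigl(\frac2\lambda\Bigr)^{L-\ell_1}\le\frac2\lambda\le\frac1{2qQ}.
\]
So Theorem~\ref{thm:enc} applies and gives the claims on inclusion probabilities.

\emph{False formulas.} Take $\sigma$ from Lemma~\ref{lem:sumcheck}. Its values are shorter than $L$, so they are unmarked. If $\sigma(z)=u$ has length $\ell_j$, then $h(z,u)=L-\ell_j$. Therefore
\[
\sum_{z:\,\sigma(z)=u}W(z)\lambda^{h(z,u)}
\le N2^{b(t-j)}\cdot2^{b/2}2^{-bt}\lambda^{-L}\cdot\lambda^{L-\ell_j}
=N2^{-b/2}\,W(u)\le\frac{W(u)}{2\alpha qQ}.
\]
Theorem~\ref{thm:enc}(a) gives $\eta^*(\omega)=1/q$.

\emph{True formulas.} Take $H$ from Lemma~\ref{lem:sumcheck}, so that $W(H)=2^{b/2}\lambda^{-L}$. We bound the sum in Theorem~\ref{thm:enc}(b) one length at a time. Writing $\mathrm{Ham}$ for Hamming distance, every $v\in\{0,1\}^\ell$ satisfies
\[
\sum_{u\in\{0,1\}^\ell}\lambda^{-\mathrm{Ham}(u,v)}=(1+1/\lambda)^\ell .
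\]
For $|u|=\ell_j$ we have $h(z,u)=L-\ell_j+\mathrm{Ham}(u,v)$, where $v$ is the prefix of $z$ of length $\ell_j$. We bound the maximum over $z\in H$ by the sum over the $2^{b(j-1)}$ distinct prefixes. The strings of length $\ell_j$ then contribute at most
\[
2^{-b(j-1)}\lambda^{-\ell_j}\cdot\lambda^{-(L-\ell_j)}\cdot2^{b(j-1)}(1+1/\lambda)^{\ell_j}\le2\lambda^{-L}.
\]
An unmarked string of length $L$ differs from every $z\in H$. These strings therefore contribute at most
\[
W(H)\bigl((1+1/\lambda)^L-1\bigr)\le2^{b/2}\lambda^{-L}\cdot\frac{2L}{\lambda}\le2\lambda^{-L}.
\]
Since $Z\le1$, Theorem~\ref{thm:enc}(b) gives
\[
\tau_\omega(1-1/Q)\ge\frac{1-1/\alpha}{2Q}\bigl(2^{b/2}-2Q(t+1)\bigr)\lambda^{-L}\ge\lambda^{-L}\ge2^{-N^6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Pad $\varphi$ so that $N$ is large, and apply Lemma~\ref{lem:reduction} with $Q=N^{\lceil6/c\rceil+7}$. Then $n^c\ge Q^c\ge N^6$. Also $n\le N^6qQ\le Q^2$, so $1/Q\le n^{-1/2}$. The claims follow from the monotonicity of $\tau_\omega$ and Lemma~\ref{lem:transfer}. The mechanism in (b) is the Laplace mechanism of Theorem~\ref{thm:var}.
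\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Apply Lemma~\ref{lem:reduction} with $Q=2$ and $q=N^{\lceil7/c\rceil}$. Then $n^c\ge N^7$, so $n^{1-c}\le2N^6q/N^7\le q/2$ for large $N$. If $\varphi$ is false, then $\tilde\eta\le n^{1-c}/q\le1/2$. If $\varphi$ is true, then $\tilde\eta\ge\eta^*(\omega)>1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
A proof system as in (a) would certify exactly the designs that come from false formulas. This would give $\PSPACE\subseteq\mathsf{NP}^{\sharpP}\subseteq\CH$.

In (b), a circuit receives the $m$ records as a sorted list of bit strings, together with fair coins. Suppose the claim fails for a polynomial $s$. Then, with finitely many exceptions, $\varphi$ is true if and only if there are a circuit $\cM$ of size $s(n)$, datasets $x\simeq x'$ and an output $o$ such that $\cM$ is $\eps$-DP and
\[
\Pr[\cM^\omega(x)=o]>e^{\eps_{1/q}}\,\Pr[\cM^\omega(x')=o].
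\]
The inequality can be checked with a $\sharpP$ oracle. That $\cM$ is $\eps$-DP is a $\mathsf{coNP}^{\sharpP}$ statement, since it compares two counts for each pair of neighbouring inputs and each output. Hence the truth of $\varphi$ could be decided in $\CH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Take a 3-CNF formula with $v$ clauses. Let $k=\lceil a\sqrt v\rceil$ for a small constant $a>0$ chosen below, and split the clauses into $k$ groups of size at most $\lceil v/k\rceil$.

We define a matrix $G$ over $\F_2$. It has a row for each group, and a row for each variable and each pair of distinct groups in which that variable occurs. It has a column for each group $j$ and each assignment to the variables of that group that satisfies its clauses. This column has a $1$ in the row of $j$. In the row of a variable and a pair containing $j$, it has the value assigned to that variable. Its other entries are zero. We add zero columns until there are exactly $L=k2^{3\lceil v/k\rceil}$ columns.

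Let $y$ be $1$ on the group rows and $0$ elsewhere. A solution of $Gz=y$ selects an odd number of columns from each group, so it has weight at least $k$. A solution of weight $k$ is a consistent choice of one assignment per group, and exists if and only if the formula is satisfiable. If $Gz=y$ has no solution, we report that the formula is unsatisfiable.

Otherwise, let $r$ be the least integer with $\lambda=\alpha^r\ge4\alpha qQ^2$, which is a constant, and let $\rho=\lambda^{-k}/(2\alpha qQ)$. We use Theorem~\ref{thm:enc} with $\cA=\{z:Gz=y\}$. The weight $W$ is $\rho$ on $\cA$, is $1$ on $\ker G$, and is zero elsewhere. The sets $\cA$ and $\ker G$ are disjoint and have the same size, so $Z=(1+\rho)|\cA|$ and $W(\cA)/Z\le\rho\le1/(2qQ)$. We have $n=\Theta(L)$, and Gaussian elimination gives an explicit description of the design in time $\mathrm{poly}(n)$.

If the formula is satisfiable, let $e$ be a solution of weight $k$. The bijection $\sigma(z)=z+e$ from $\cA$ to $\ker G$ has $h(z,\sigma(z))=k$. It satisfies the hypothesis of Theorem~\ref{thm:enc}(a) by the choice of $\rho$, so $\eta^*(\omega)=1/q$.

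If the formula is unsatisfiable, then $h(z,u)\ge k+1$ for all $z\in\cA$ and $u\in\ker G$. Since $Q\lambda^{-k-1}\le\rho/2$, Theorem~\ref{thm:enc}(b) with $H=\cA$ gives
\[
\tau_\omega(1-1/Q)\ge\frac{1-1/\alpha}{2Q(1+\rho)}\bigl(\rho-Q\lambda^{-k-1}\bigr)\ge\frac{(1-1/\alpha)\rho}{8Q}=\Omega(\lambda^{-k}).
\]
For large $v$ we have $\log_2n\ge3v/k\ge2\sqrt v/a$. Choosing $a$ with $a^2\log_2\lambda\le c$ makes the last bound at least $n^{-c}$ for large $v$. Finally, $\log n=O(\sqrt v)$. An algorithm with running time $n^{o(\log n)}$ would therefore decide satisfiability in time $2^{o(v)}$.
\end{proof}

\end{document}
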